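# Minimax risk for a regression function with spherically symmetric noise: a sharp comparison with the Gaussian case

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the dependence in a spherically symmetric noise can make estimation easier, or harder, than it is under Gaussian noise. If the length of the noise is known, every countable set of signals is recovered without error. We prove that nevertheless, on every star-shaped set, the minimax quadratic risk equals the Gaussian one up to a relative error $O(\sqrt{\ln d/d})$, where $d\ge2$ is the Gaussian minimax risk divided by the variance. The constant is absolute and the order cannot be improved. As an application, we find the exact minimax constant in nonparametric regression under a single moment condition on the noise, together with an adaptive estimator which attains it.

**Keywords** Minimax risk · Spherically symmetric distribution · Star-shaped set · Mutual information · Adaptive estimation

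## 1 Introduction

We study the regression model

$$Y=S+\xi, \tag{1}$$

where the unknown vector $S=(S(x_1),\ldots,S(x_n))'$, $x_i=i/n$, belongs to a known set $\Theta\subset\mathbb R^n$. The distribution of $\xi$ is invariant under rotations and has no atom at zero. Equivalently,

$$\xi=\sigma U,$$

where $U$ is uniform on the sphere of radius $\sqrt n$ and $\sigma=\|\xi\|/\sqrt n$ is independent of $U$.

Fourdrinier and Pergamenshchikov (2007) constructed model selection procedures for (1) when $\xi$ has a density $g(\|\cdot\|^2)$ with exponential tails. Their procedures converge at the Gaussian rate. They proved that this rate is optimal provided that the Fisher information is bounded:

$$\limsup_{n\to\infty}F_n(g)<\infty,\qquad F_n(g)=4\int_{\mathbb R^n}u_1^2\,\frac{\dot g^2(\|u\|^2)}{g(\|u\|^2)}\,\mathrm du. \tag{2}$$

Condition (2) fails when the noise lies in a very thin shell, and there the dependence can be of great help. Suppose that $\sigma$ is known, $n\ge2$ and $\Theta$ is countable. Almost surely, $S$ is the only point of $\Theta$ at distance $\sigma\sqrt n$ from $Y$, so the minimax risk is zero. Hence no reduction to finitely many hypotheses gives a lower bound in this experiment, and the van Trees inequality does not apply either. How much of this advantage survives on the sets that are used in regression, such as convex bodies and unions of linear models?

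The earlier results that we know do not settle this question. For Gaussian noise, exact constants are available for particular sets, starting with Pinsker (1980). The order of the minimax risk is known for convex sets (Neykov 2023) and for star-shaped sets (Prasadan and Neykov 2024). For independent non-Gaussian observations, Efromovich (1996) expresses the exact constant through the Fisher information. Galtchouk and Pergamenshchikov (2009) maximize the risk over a family of noises containing the Gaussian one, so their lower bound does not concern an individual distribution.

There are also direct comparisons between the sphere and the Gaussian law. Diaconis and Freedman (1987) show that $o(n)$ coordinates of $U$ are nearly Gaussian, but the example above shows that the remaining coordinates cannot be ignored. Kipnis and Reeves (2021) compare the error of a spherical code with Gaussian noise in Wasserstein distance. Such a comparison transfers the risks of Lipschitz estimators, but gives no lower bound over all estimators.

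Our main result (Theorem 1) is a nonasymptotic two-sided comparison of the minimax risks for the noises $\sigma U$ and $\sigma Z$, where $Z$ is standard Gaussian and $\sigma$ is observed. It holds for every star-shaped set and every distribution of $\sigma$ with finite second moment. Its remainder has the optimal order, logarithm included (Theorem 5). In the extremal example the sphere is the *harder* of the two noises. For the function class of Fourdrinier and Pergamenshchikov we then remove (2), replace the exponential tails by a moment of order less than two, and obtain the exact constant adaptively, without observing $\sigma$ (Theorem 6).

The plan is the following. Section 2 states the comparison. Sections 3 and 4 prove its lower and upper bounds, and Sect. 5 proves its optimality. Section 6 treats the adaptive regression problem. Section 7 contains conclusions, and three auxiliary lemmas are collected in Sect. 8.

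## 2 Comparison with the Gaussian model

A set is star-shaped if it has a point whose segments to all its other points lie in the set. By translation we take this point to be the origin, so our condition is

$\mathcal H_1$) *$\Theta$ is a nonempty Borel set and $\lambda\Theta\subset\Theta$ for $0\le\lambda\le1$.*

Convex sets containing the origin, $\ell_p$-balls for all $p>0$, and unions of linear subspaces are of this kind. Let $Z\sim\mathcal N(0,I_n)$ be independent of $\sigma$, and define

$$\mathcal U(\Theta)=\inf_\delta\sup_{S\in\Theta}\mathbf E\|\delta(\sigma,S+\sigma U)-S\|^2,\qquad
\mathcal G(\Theta)=\inf_\delta\sup_{S\in\Theta}\mathbf E\|\delta(\sigma,S+\sigma Z)-S\|^2 .$$

If $\sigma$ is constant, these are the usual minimax risks for noise uniform on a sphere and for Gaussian noise. If $\sigma$ is random, $\mathcal U(\Theta)$ is the minimax risk of a statistician who is told $\|\xi\|$. It is then a lower bound for the minimax risk in (1).

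Put $\varsigma=\mathbf E\sigma^2=\mathbf E\xi_1^2$ and

$$d=\mathcal G(\Theta)/\varsigma .$$

This effective dimension satisfies $d\le n$. Outside Sect. 6, $C$ and $c$ denote positive absolute constants which may change from line to line.

**Theorem 1** *Under $\mathcal H_1$), for any $n\geq1$ and any distribution of $\sigma$ with $\varsigma<\infty$,*

$$|\mathcal U(\Theta)-\mathcal G(\Theta)|\le C\varsigma\sqrt{(d+2)\ln(d+2)} . \tag{3}$$

**Corollary 1** *Along any sequence of such problems with $d\to\infty$, we have $\mathcal U(\Theta)/\mathcal G(\Theta)\to1$.*

*Remark 1* Exact Gaussian constants therefore carry over to the sphere. For instance, let $\sigma=1$ and let $\Theta$ consist of the vectors with at most $k$ nonzero coordinates, where $k\to\infty$ and $k/n\to0$. The classical formula $\mathcal G(\Theta)\sim2k\ln(n/k)$ (Donoho et al. 1992) gives $\mathcal U(\Theta)\sim2k\ln(n/k)$. Yet $\mathcal U(\Theta\cap\mathbb Q^n)=0$.

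In proving Theorem 1 we rescale so that $\varsigma=1$. For a random vector $T$ we write

$$\operatorname{mmse}(T\mid W)=\mathbf E\|T-\mathbf E(T\mid W)\|^2,\qquad m_T(v)=\operatorname{mmse}(T\mid T+\sqrt v Z),$$

with $Z$ independent of $T$. The function $m_T$ is nondecreasing. Mutual information and differential entropy are denoted by $I$ and $h$.

## 3 Lower bound

We first show that, after a small random contraction of the signal, little is gained by learning the length of a Gaussian noise.

**Theorem 2** *Let $\theta$ be a bounded random vector and $0<\eta\le1/2$. Let $T=\lambda\theta$, where $\lambda$ is uniform on $[1-\eta,1]$ and $\theta,\lambda,Z$ are independent. Then, for any $s>0$,*

$$\operatorname{mmse}(T\mid T+sZ,\|Z\|)\ge m_T\Big(\frac{s^2}{1+2\eta}\Big)-\frac{2s^2}{\eta}\ln\frac{120(1+D)}{\eta}, \tag{4}$$

*where $D=m_T(s^2/\eta)/s^2$.*

*Proof* By scaling, take $s=1$. With further independent standard Gaussian vectors $Z'$ and $Z''$, set

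$$X=T+Z,\qquad V=T+Z'/\sqrt\eta,\qquad V'=T+Z''/\sqrt\eta,\qquad W=(X,V').$$

Put $\ell=\|Z\|^2$ and $J=\mathbf 1_{\{\|\theta\|\ge1\}}$. The three observations have total precision $1+2\eta$. Hence Lemma 2 of the Appendix gives

$$\operatorname{mmse}(T\mid X,\ell)\ge\operatorname{mmse}(T\mid W,J,\ell)\ge m_T\Big(\frac1{1+2\eta}\Big)-\frac2\eta\,I(V;J,\ell\mid W).$$

Let $p=\mathbf P(J=1)$, and let a subscript $j$ indicate conditioning on $J=j$. Terms of probability zero are omitted. By the chain rule,

$$I(V;J,\ell\mid W)\le\ln2+(1-p)\,I_0(V;\ell\mid W)+p\,I_1(V;\ell\mid W). \tag{5}$$

Given $W$, the variable $\ell$ is a function of $T$. Since $\|T\|<1$ when $J=0$, inequality (18) gives

$$I_0(V;\ell\mid W)\le I_0(V;T\mid W)\le\eta/2\le1/4 .$$

For the other term we use

$$I_1(V;\ell\mid W)\le h_1(\ell\mid W)-h_1(\ell\mid W,V,\theta).$$

To bound the first entropy, put $\hat T=\mathbf E(T\mid V')$ and $\hat\ell=\|X-\hat T\|^2$. Then $\hat\ell$ is a function of $W$ and

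$$\hat\ell-\ell=2(Z,T-\hat T)+\|T-\hat T\|^2 .$$

As $Z$ is independent of $T-\hat T$, we get $\mathbf E|\hat\ell-\ell|\le2\sqrt D+D\le2(1+D)$. A real variable with first absolute moment $b$ has entropy at most $\ln(2\mathrm eb)$. Therefore

$$h_1(\ell\mid W)\le\ln\frac{4\mathrm e(1+D)}{p}. \tag{6}$$

To bound the second entropy, fix $\theta$ with $a=\|\theta\|\ge1$. The variable $\tau=\lambda a$ is uniform on an interval of length $w=\eta a\ge\eta$. Let $O$ consist of the components of $X,V,V'$ along $\theta$, and let $z=(Z,\theta)/a$. The components of $X,V,V'$ orthogonal to $\theta$ are independent of $(\tau,O)$, and they determine $\ell-z^2$. So the required entropy is $h(z^2\mid O)$.

The sum $z+\tau$ is part of $O$. The capacity bound for a scalar Gaussian channel of precision $1+2\eta\le2$ thus yields

$$h(z\mid O)=\ln w-I(\tau;O)\ge\ln w-\frac12\ln\Big(1+\frac{w^2}{6}\Big)\ge\ln\eta-\frac1{48}.$$

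Moreover $h(z^2\mid O)=h(|z|\mid O)+\mathbf E\ln(2|z|)$ and $h(|z|\mid O)\ge h(z\mid O)-\ln2$. Since $\mathbf E\ln|z|>-0.64$, we obtain

$$h_1(\ell\mid W,V,\theta)\ge\ln\eta-1. \tag{7}$$

Finally $p\ln(1/p)\le1/\mathrm e$, so (5)–(7) give

$$I(V;J,\ell\mid W)\le\ln2+\frac14+\frac1{\mathrm e}+\ln\frac{4\mathrm e^2(1+D)}\eta\le\ln\frac{120(1+D)}\eta .\qquad\square$$

The next step moves the randomness of $\|Z\|$ from the noise into the prior.

**Theorem 3** *Assume $\mathcal H_1$), $n\ge2$ and $2\sqrt{\ln n/n}\le\eta\le1/2$. Let $\theta$ be a bounded random vector in $\Theta$, and let $T$ be as in Theorem 2. There is a prior $\Pi$ on $\Theta$ such that, for every $v>0$ and every estimator $\delta$,*

$$\int\mathbf E\|\delta(S+\sqrt vU)-S\|^2\,\Pi(\mathrm dS)\ge(1-6\eta)\,m_\theta(v)-\frac{Cv}{\eta}\ln\frac{2+m_T(4v/\eta)/v}{\eta}. \tag{8}$$

*Proof* Write $Z=\chi U$, where $\chi=\|Z\|/\sqrt n$ is independent of $U$. Put

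$$\mu=(1-\eta)T/\chi,\qquad A=\{|\chi-1|\le\eta\},$$

and let $\Pi$ be the distribution of $\mu$ given $A$. It does not depend on $v$, and it is carried by $\Theta$ because of $\mathcal H_1$). With $s=\sqrt v/(1-\eta)$,

$$Y:=\mu+\sqrt vU=\frac{1-\eta}{\chi}\,(T+sZ).$$

Estimate $T$ by $\chi\delta(Y)/(1-\eta)$ on $A$ and by $T+sZ$ outside $A$. This estimator is a function of $(T+sZ,\|Z\|)$. If $B$ denotes the left side of (8), it follows that

$$\operatorname{mmse}(T\mid T+sZ,\|Z\|)\le\Big(\frac{1+\eta}{1-\eta}\Big)^2B+s^2\,\mathbf E\|Z\|^2\mathbf 1_{A^c}.$$

The Chernoff bound gives $\mathbf P(A^c)\le2\mathrm e^{-n\eta^2/2}\le2n^{-2}$. By the Cauchy–Schwarz inequality, the last expectation is at most $3$.

Now apply (4), noting that $(1+2\eta)v\le s^2\le4v$. Revealing $\lambda$ shows that

$$m_T(v)\ge\mathbf E\,\lambda^2m_\theta(v/\lambda^2)\ge(1-\eta)^2m_\theta(v).$$

Since $(1-\eta)^4/(1+\eta)^2\ge1-6\eta$, we arrive at (8). $\square$

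*Proof of the lower bound in Theorem 1* For $d<100$ it suffices to enlarge $C$. Otherwise take $\eta=2\sqrt{\ln d/d}$, which is allowed in Theorem 3 because $100\le d\le n$. Apply (8) with $v=\sigma^2$ and integrate over $\sigma$.

As $T$ takes values in $\Theta$, Lemma 1 gives $\mathbf E\,m_T(4\sigma^2/\eta)\le4d/\eta$. Jensen's inequality for the probability measure $\sigma^2\mathrm d\mathbf P$ then yields

$$\mathcal U(\Theta)\ge(1-6\eta)\,\mathbf E\,m_\theta(\sigma^2)-\frac C\eta\ln\frac{2+4d/\eta}{\eta}.$$

By Lemma 1 again, $\mathbf E\,m_\theta(\sigma^2)$ can be made arbitrarily close to $d$. Hence $\mathcal U(\Theta)\ge d-C\sqrt{d\ln d}$. $\square$

## 4 Upper bound

We add an independent vector to $U$ so that, outside a negligible set, the density of the sum barely exceeds a Gaussian density. Any estimator for the Gaussian model can then be used, however irregular it is.

**Theorem 4** *Let $\varepsilon=32\sqrt{\ln n/n}$. For all sufficiently large $n$ there is a random vector $\zeta$, independent of $U$, such that for any Borel function $F:\mathbb R^n\to[0,1]$,*

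$$\mathbf EF(U+\zeta)\le(1+C\varepsilon)\,\mathbf EF(\sqrt{1+\varepsilon}\,Z)+Cn^{-2}. \tag{9}$$

*Proof* Let $f$ be the density of $(1+\varepsilon)\|Z\|^2-n$. Its mean is $H=\varepsilon n$ and its variance is at most $8n$. Define the log-concave function

$$q(u)=f(u)\exp\{-9\varepsilon(u-H)^2/n\},\qquad\text{and put}\qquad Q=\int_{3H/4}^{5H/4}q(u)\,\mathrm du .$$

The inequality $\mathbf P(|\|Z\|^2-n|\ge t)\le2\mathrm e^{-t^2/(8n)}$, valid for $0<t\le n$, gives $Q\ge1-72\varepsilon-2n^{-2}$. Let $\zeta$ be spherically symmetric, with $\|\zeta\|^2$ of density $q/Q$ on $[3H/4,5H/4]$.

The variable $X=\|U+\zeta\|^2-n$ has the distribution of $\|\zeta\|^2+2\|\zeta\|U_1$. By Lemma 3,

$$\mathbf P(|X-H|>H/2)\le\mathbf P(U_1^2>H/80)\le Cn^{-2}.$$

Both vectors in (9) are spherically symmetric. It therefore remains to prove that the density $f_X$ of $X$ satisfies

$$f_X(x)\le(1+C\varepsilon)f(x)\qquad\text{for }|x-H|\le H/2 . \tag{10}$$

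Fix such an $x$ and set

$$b=(\ln q)'(x)=\frac{n/2-1}{n+x}-\frac{n}{2(n+H)}-\frac{18\varepsilon(x-H)}n .$$

For large $n$ we have $|b|\le(|x-H|+1)/n\le\varepsilon$. Log-concavity gives $q(u)\le q(x)\mathrm e^{b(u-x)}$. Together with Lemma 3, this implies

$$\begin{aligned}
f_X(x)&\le(1+C\varepsilon)\,q(x)\int_0^\infty\frac{\mathrm e^{\,b(u-x)-(x-u)^2/(8u)}}{\sqrt{8\pi u}}\,\mathrm du\\
&=\frac{(1+C\varepsilon)\,q(x)}{\sqrt{1-8b}}\exp\Big\{x\Big(\frac{1-\sqrt{1-8b}}4-b\Big)\Big\}.
\end{aligned}$$

Here we used $\int_0^\infty u^{-1/2}\mathrm e^{-a_1/u-a_2u}\,\mathrm du=\sqrt{\pi/a_2}\,\mathrm e^{-2\sqrt{a_1a_2}}$. The last exponent equals $x(2b^2+O(|b|^3))$, and so is at most

$$3b^2x\le9\varepsilon\,\big((x-H)^2+1\big)/n .$$

The definition of $q$ now gives (10). $\square$

*Proof of the upper bound in Theorem 1* Since $\mathcal U(\Theta)\le n$, we may assume that $n$ is large. By Lemma 1, there is an estimator $\delta$ whose maximal risk under the noise $\sqrt{1+\varepsilon}\,\sigma Z$ is at most $(1+\varepsilon)d+1$.

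Project $\delta(\sigma,Y+\sigma\zeta)$ onto the ball with centre $Y$ and radius $\sigma\sqrt n$. This ball contains $S$, so the resulting loss is at most

$$\min\big\{4n\sigma^2,\ \|\delta(\sigma,S+\sigma(U+\zeta))-S\|^2\big\}.$$

Apply (9) for fixed $\sigma$ and integrate. Averaging the estimator over $\zeta$ removes the randomization without increasing the risk. Thus

$$\mathcal U(\Theta)\le(1+C\varepsilon)\big((1+\varepsilon)d+1\big)+C/n .$$

As $d\le n$, we have $\varepsilon d\le C\sqrt{(d+2)\ln(d+2)}$. This completes the proof of Theorem 1. $\square$

## 5 Optimality of the remainder

**Theorem 5** *Let $\sigma=1$. For all sufficiently large $n$ there is a finite union $\Theta\subset\mathbb R^n$ of segments starting at the origin such that*

$$\mathcal U(\Theta)-\mathcal G(\Theta)\ge c\sqrt{n\ln n}.$$

Since $d\le n$, the order of the right side of (3) is optimal.

*Remark 2* The set is built from a random code slightly above capacity. A Gaussian noise is occasionally short enough for the code to be decoded, whereas the length of $U$ never varies. The influence of the variance of $\|\xi\|^2$ on decoding is known in information theory (Scarlett et al. 2017). The truncation in Step 1 is the usual one for importance sampling (Chatterjee and Diaconis 2018).

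*Proof of Theorem 5* Put

$$\omega=\sqrt{\ln n},\qquad a_1=10\sqrt n-5\omega,\qquad a_2=10\sqrt n-3\omega,\qquad w=100/101 .$$

Under either noise, the risk of $wY$ at a signal of norm $a$ is $\Psi(a)=(1-w)^2a^2+w^2n$. Since $\Psi(a_2)-\Psi(a_1)\asymp\sqrt{n\ln n}$, it is enough to find $\Theta$ with

$$\mathcal U(\Theta)\ge\Psi(a_2)-C\sqrt n,\qquad\mathcal G(\Theta)\le\Psi(a_1)+C. \tag{11}$$

For a unit vector $u$, define the cone $\mathcal K(u)=\{y\neq0:(u,y)\ge\sqrt w\,\|y\|\}$. Let $\gamma_n(t)\propto(1-t^2)^{(n-3)/2}$ be the density of one coordinate of a uniform unit vector. The number

$$p_n=\int_{\sqrt w}^1\gamma_n(t)\,\mathrm dt\le\gamma_n(\sqrt w)$$

is exponentially small. Take $N=\lfloor n^{-8}/p_n\rfloor$ independent uniform unit vectors $u_1,\ldots,u_N$.

*Step 1: the Bayes risk on the sphere.* Let $S=au_i$ and $Y=S+U$, where $i$ is uniform on $\{1,\ldots,N\}$, $a$ is uniform on $[a_2-1,a_2]$, and all the variables drawn are independent. The variable $z=(u_i,U)$ is independent of $a$ and distributed as $U_1$. Set

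$$x=(u_i,Y)=a+z,\qquad R^2=\|Y\|^2=n+a^2+2az,\qquad t=x/R .$$

Note that $8\sqrt n\le R\le11\sqrt n$. By rotational invariance, $\mathbf E(S\mid Y)$ is collinear with $Y$. Hence

$$\operatorname{mmse}(S\mid Y)\ge\mathbf E\,\frac{a^2(n-z^2)}{n+a^2+2az}\ge\frac{na_2^2}{n+a_2^2}-C\sqrt n\ge\Psi(a_2)-C\sqrt n. \tag{12}$$

The last step uses $\Psi(a)-\frac{na^2}{n+a^2}=(n+a^2)\big(w-\frac{a^2}{n+a^2}\big)^2$, which is $O(\ln n)$ at $a=a_2$.

We show that knowing $u_1,\ldots,u_N$ hardly reduces (12). The density of $(u_i,Y)$ with respect to the product of its marginals is

$$\Lambda(u_i,Y)=f(t\mid R)/\gamma_n(t),$$

where $f(t\mid R)$ is the conditional density of $t$. Indeed, both distributions are invariant under simultaneous rotations, whose orbits are indexed by $(R,t)$.

The map $(a,z)\mapsto(R^2,x)$ determines $|z|$, is at most two-to-one, and has absolute Jacobian $2|z|$. So the density of $(R^2,x)$ at the observed point is at most $1/|z|$. The density of $R^2$ at the observed point is below $n^{-3}$ with probability at most $121n^{-2}$. By Lemma 3, $n^{-2}\le|z|\le2\omega$ except with probability $Cn^{-2}$. Outside these exceptional events,

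$$f(t\mid R)\le n^6,\qquad\frac1{1-t^2}=1+\frac{(a+z)^2}{n-z^2}\le101-\frac{\omega}{\sqrt n}.$$

The second inequality implies $\gamma_n(t)\ge p_n\mathrm e^{c\sqrt n}$. Consequently

$$\mathbf P\big(\Lambda(u_i,Y)>Nn^{-4}\big)\le Cn^{-2}. \tag{13}$$

Define $\psi(u,y)=\mathbf E(S\mid u_i=u,Y=y)-\mathbf E(S\mid Y=y)$, whose norm is at most $M=20\sqrt n$. With $\Lambda_j=\Lambda(u_j,Y)$ and $\psi_j=\psi(u_j,Y)$, Bayes' formula gives

$$\Delta:=\mathbf E(S\mid Y,u_1,\ldots,u_N)-\mathbf E(S\mid Y)=\frac{\sum_j\Lambda_j\psi_j}{\sum_j\Lambda_j}.$$

Let $\mathbf Q$ be the product of the distributions of $Y$ and $(u_1,\ldots,u_N)$. Their joint distribution has density $N^{-1}\sum_j\Lambda_j$ with respect to $\mathbf Q$. Under $\mathbf Q$ and given $Y$, the vectors $\Lambda_j\psi_j$ are independent and centred.

Split each of them according to whether $\Lambda_j\le Nn^{-4}$, and centre both parts. Bound the first part in $L_2$, and the second in $L_1$ by means of (13). This gives

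$$\mathbf E\|\Delta\|=\mathbf E_{\mathbf Q}\Big\|\frac1N\sum_j\Lambda_j\psi_j\Big\|\le Mn^{-2}+2M\cdot Cn^{-2},$$

so that $\mathbf E\|\Delta\|^2\le C/n$.

Let $b$ be the Bayes risk for given $u_1,\ldots,u_N$. Then $\mathbf Eb=\operatorname{mmse}(S\mid Y)-\mathbf E\|\Delta\|^2$, while $b\le\Psi(a_2)$ always. By (12) and Markov's inequality, $b\ge\Psi(a_2)-C\sqrt n$ with probability at least $3/4$.

*Step 2: the choice of $\Theta$.* For $0\le a\le a_2$ let

$$e_i(a)=\mathbf P\Big(au_i+Z\in\bigcup_{j\ne i}\mathcal K(u_j)\ \Big|\ u_1,\ldots,u_N\Big).$$

This function is $1$-Lipschitz in $a$, and $\mathbf Ee_i(a)\le Np_n\le n^{-8}$. Call $i$ bad if $\sup_ae_i(a)>2n^{-2}$. A grid of mesh $n^{-2}$ with at most $n^3$ points shows that this happens with probability at most $n^{-3}$. So, with probability at least $1-1/n$, the proportion of bad indices is at most $n^{-2}$.

Fix $u_1,\ldots,u_N$ with this property and with $b\ge\Psi(a_2)-C\sqrt n$. Put

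$$\Theta=\{au_i:\ 0\le a\le a_2,\ i\text{ not bad}\}.$$

Estimators may be projected onto the ball of radius $10\sqrt n$. Hence $b\le\mathcal U(\Theta)+M^2n^{-2}$, which is the first half of (11).

*Step 3: the Gaussian risk.* If $Y$ lies in exactly one cone $\mathcal K(u_j)$, estimate $S$ by $(u_j,Y)u_j$. Otherwise use $wY$.

Let $S=au_i$, with $i$ not bad and $0\le a\le a_2$, and let $Y=S+Z$. The loss has second moment $O(n^2)$, and $Y$ falls in a wrong cone with probability at most $2n^{-2}$. That event therefore contributes $O(1)$ to the risk. After a correct decoding the loss is $(u_i,Z)^2$. Thus the risk is at most

$$\Psi(a)-\mathbf E\|wY-S\|^2\mathbf 1_{\{Y\in\mathcal K(u_i)\}}+C. \tag{14}$$

For $a\le a_1$ this is at most $\Psi(a_1)+C$.

Let $a>a_1$, and let $\varrho$ be the norm of the component of $Z$ orthogonal to $u_i$. On the event

$$E=\{(u_i,Z)\ge0,\quad\omega/2\le\sqrt n-\varrho\le\omega/2+1\}$$

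we have $(u_i,Y)\ge10\varrho$, that is, $Y\in\mathcal K(u_i)$. We also have $\|wY-S\|^2\ge w^2\varrho^2\ge n/2$ there.

By Stirling's formula, the density of $\sqrt n-\varrho$ at $y$ is $\pi^{-1/2}\mathrm e^{-y^2}(1+o(1))$, uniformly for $|y|\le\omega$. Hence $\mathbf P(E)\ge n^{-1/3}$ for large $n$. So (14) is at most $\Psi(a_2)-n^{2/3}/2+C\le\Psi(a_1)$, and (11) is proved. $\square$

## 6 Estimation with unknown smoothness and unknown noise distribution

We return to (1), where only $Y$ is observed. Let $(e_j)$ be the trigonometric basis of $\mathcal L_2[0,1]$, ordered by frequency. Put $(t,u)_n=n^{-1}\sum_it(x_i)u(x_i)$, with norm $\|\cdot\|_n$. The functions $\phi_j=e_j$, $j<n$, are orthonormal for this product, and we complete them to a basis by $\phi_n$.

For $\beta>1$ and $r>0$, the class and the risk of Fourdrinier and Pergamenshchikov (2007) are

$$\Theta_{\beta,r}=\Big\{S=\sum_{j\geq1}s_je_j:\ \sum_{j\ge l}s_j^2\le r^2l^{-2\beta}\text{ for all }l\ge1\Big\},$$

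$$\mathcal R_n(\tilde S)=n^\alpha\sup_{S\in\Theta_{\beta,r}}\mathbf E_S\|\tilde S-S\|_n^2,\qquad\alpha=\frac{2\beta}{2\beta+1}.$$

The distribution of $\sigma_n=\|\xi\|_n$ may vary with $n$, subject only to

$\mathcal H_2$) *$\sup_n\mathbf E\sigma_n^{2p}<\infty$ for some $p>\alpha$.*

We use a James–Stein rule on slowly growing blocks, in the manner of Cavalier and Tsybakov (2001). Set

$$y_j=(Y,\phi_j)_n,\qquad k=\lfloor\sqrt n\rfloor,\qquad\rho=1/\ln n,\qquad\hat v=\frac1n\sum_{j>k}y_j^2 .$$

Divide $\{1,\ldots,k\}$ into its nonempty intersections $B$ with the intervals $[(1+\rho)^l,(1+\rho)^{l+1})$, $l\ge0$. Define $t(v)\in\mathbb R^k$ by

$$t_B(v)=\Big(1-\frac{(|B|-2)_+\,v}{\|y_B\|^2}\Big)_+y_B .$$

Let $S_n^*$ be the projection of $\sum_{j\le k}t_j(\hat v)\phi_j$ onto the ball $\{\|\cdot\|_n\le\ln n\}$. It does not depend on $\beta$, on $r$ or on the distribution of the noise.

**Theorem 6** *Under $\mathcal H_2$), as $n\to\infty$,*

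$$\inf_{\tilde S}\mathcal R_n(\tilde S)=\kappa_{\beta,r}\,\mathbf E\sigma_n^{2\alpha}+o(1),\qquad\mathcal R_n(S_n^*)=\kappa_{\beta,r}\,\mathbf E\sigma_n^{2\alpha}+o(1),$$

*where*

$$\kappa_{\beta,r}=(2\beta r^2)^{1-\alpha}\,\frac{\pi(1-\alpha)}{\sin\pi\alpha}.$$

*The first equality remains true if the estimators may also use $\|\xi\|$.*

For Gaussian white noise, exact minimax estimation on this class was treated by Ermakov (2020).

*Proof* We may take $p<1$. Constants may now depend on $\beta$, $r$, $p$ and on the number $\epsilon$ below. Put

$$\tau_j=r^2\big(j^{-2\beta}-(j+1)^{-2\beta}\big)=2\beta r^2\int_0^1\frac{\mathrm du}{(j+u)^{2\beta+1}},\qquad\Phi(v)=\sum_{j\ge1}\frac{\tau_jv}{\tau_j+v}.$$

Comparison with an integral shows that, as $v\to0$,

$$v^{-\alpha}\Phi(v)\to(2\beta r^2)^{1-\alpha}\int_0^\infty\frac{\mathrm dx}{1+x^{2\beta+1}}=\kappa_{\beta,r}.$$

Since $\Phi\le r^2$, the function $v^{-\alpha}\Phi(v)$ is bounded. By $\mathcal H_2$) the variables $\sigma_n^{2\alpha}$ are uniformly integrable. Thus, with $v=\sigma_n^2/n$ and $\Delta_n(v)=(v^p+1/n)\ln^2n$,

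$$n^\alpha\,\mathbf E\Phi(v)=\kappa_{\beta,r}\,\mathbf E\sigma_n^{2\alpha}+o(1),\qquad n^\alpha\,\mathbf E\Delta_n(v)\to0. \tag{15}$$

From now on we condition on $v$. Then $y=\vartheta+\sqrt vU$ in distribution, where $\vartheta_j=(S,\phi_j)_n$.

*Lower bound.* Let $\Theta$ be the set of vectors $(s_1,\ldots,s_k,0,\ldots,0)\in\mathbb R^n$ with $\sum_{j\le k} s_je_j\in\Theta_{\beta,r}$. It satisfies $\mathcal H_1$). Fix $0<\epsilon<1/7$. Draw independent $s_j\sim\mathcal N(0,(1-\epsilon)\tau_j)$ for $\ln^2n\le j\le k$, and set the other coordinates to zero.

For $l\ge\ln^2n$, the sum $\sum_{j\ge l}s_j^2$ has mean at most $(1-\epsilon)r^2l^{-2\beta}$, and each term has mean at most $2\beta r^2l^{-2\beta-1}$. By Bernstein's inequality, it exceeds $r^2l^{-2\beta}$ with probability at most $\mathrm e^{-cl}$. The constraints with smaller $l$ follow from these. Hence $\mathbf P(s\notin\Theta)\le C\mathrm e^{-c\ln^2n}$.

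Let $\theta$ be distributed as $s$ given $s\in\Theta$. The Bayes estimator of $\theta$ has norm at most $r$. Using it to estimate $s$, we find $m_s(v)\le m_\theta(v)+C/n$. The explicit formula for the Gaussian Bayes risk $m_s(v)$ then gives

$$m_\theta(v)\ge(1-\epsilon)\Phi(v)-v\ln^2n-C/n .$$

Apply Theorem 3 with $\eta=\epsilon$ and $m_T\le r^2$. For $v\le1$ we have $v\ln(2+r^2/v)\le Cv^p$. We obtain one prior on $\Theta$ whose Bayes risk, for every $v\le1$, is at least

$$(1-7\epsilon)\Phi(v)-C\Delta_n(v).$$

For $v>1$ the same bound is trivial, because $\Phi\le r^2$. Integrate over $v$, use (15), and let $\epsilon\to0$.

*Upper bound.* Summation over dyadic blocks gives $\sum_{j\ge n}|s_j|\le Cn^{1/2-\beta}$ on $\Theta_{\beta,r}$. Therefore

$$\|\vartheta-(s_1,\ldots,s_k,0,\ldots,0)\|\le r(k+1)^{-\beta}+Cn^{1/2-\beta}\le Cn^{-1/2}. \tag{16}$$

Under Gaussian noise of variance $v$, the risk of $t_B(v)$ is at most

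$$(1-w_B)^2\|\vartheta_B\|^2+w_B^2|B|v+2v$$

for every $w_B\in[0,1]$ (Donoho and Johnstone 1995; the case $|B|\le2$ is trivial). By Lemma 3, the same bound multiplied by $1+Ck/n$ holds under the noise $\sqrt vU$.

Let $w_j=\tau_j/(\tau_j+v)$ and $w_B=w_{\min B}$. The integral formula for $\tau_j$ gives $w_j\le w_B\le(1+\rho)^{2\beta+1}w_j$ for $j\in B$. The sequence $(1-w_j)^2$ increases, and the tails of $(s_j^2)$ are dominated by those of $(\tau_j)$. By Abel summation,

$$\sum_B\sum_{j\in B}\big((1-w_B)^2s_j^2+w_B^2v\big)\le\sum_{j\ge1}\big((1-w_j)^2\tau_j+(1+C\rho)w_j^2v\big)\le(1+C\rho)\Phi(v).$$

There are at most $C\ln^2n$ blocks.

It remains to replace $v$ by $\hat v$. Differentiation shows that $t(v)$ is $2\sqrt k$-Lipschitz as a function of $\sqrt v$. By the triangle inequality,

$$\sqrt n\,|\sqrt{\hat v}-\sqrt v|\le\|(\vartheta_j)_{j>k}\|+\sqrt v\,\|(U_j)_{j\le k}\| .$$

Since $k^2\le n$, it follows that $\mathbf E\big(\|t(\hat v)-t(v)\|^2\mid v\big)\le C(v+1/n)$.

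For large $n$ the ball in the definition of $S_n^*$ contains $S$, so the projection does not increase the loss. Combine the above bounds with (16), using $(a+b)^2\le(1+\rho)a^2+(1+1/\rho)b^2$. We get, uniformly on $\Theta_{\beta,r}$,

$$\mathbf E_S\big(\|S_n^*-S\|_n^2\mid v\big)\le(1+C\rho)\Phi(v)+C(v+1/n)\ln^2n. \tag{17}$$

The loss is also at most $4\ln^2n$. So in the last term of (17) we may replace $v$ by $\min(v,1)\le v^p$. Now (15) completes the proof. $\square$

*Example 1* For noise uniform on the sphere or on the ball of radius $\sqrt n$, the limiting minimax risk is the Gaussian constant $\kappa_{\beta,r}$. The same holds for $g(t)\propto\exp\{-n(t-n)^2\}$, although here $F_n(g)\sim8n$. More generally, under $\mathcal H_2$), the lower bound $\liminf_n\inf_{\tilde S}\mathcal R_n(\tilde S)>0$ holds if and only if $\liminf_n\mathbf E\sigma_n^{2\alpha}>0$.

*Example 2* For the multivariate Student distribution with $\nu>2\alpha$ degrees of freedom, the limit is

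$$\kappa_{\beta,r}\Big(\frac\nu2\Big)^\alpha\frac{\Gamma(\nu/2-\alpha)}{\Gamma(\nu/2)}.$$

This includes $\nu=2$, for which the variance is infinite.

## 7 Conclusions

Exact knowledge of the length of a spherically symmetric noise reduces the minimax risk on a countable set to zero. On a star-shaped set of large effective dimension $d$, the risk is the Gaussian one up to $O(\sqrt{d\ln d})$ units of variance, and this order is attained. In nonparametric regression the noise enters the exact constant only through a fractional moment of its length, and its Fisher information plays no role.

Two questions are left open. The sets of Theorem 5 are not convex, and the remainder may be smaller for convex sets. When $\sigma$ is random and unobserved, our lower bound still holds on every star-shaped set, but we have proved a matching upper bound only for the classes of Sect. 6.

## 8 Appendix

### 8.1 Two properties of the Gaussian minimax risk

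**Lemma 1** *Assume $\mathcal H_1$) and $\varsigma<\infty$.*

(i) *For $a\ge1$, the minimax risk under the noise $\sqrt a\,\sigma Z$, with $\sigma$ observed, is at most $a\,\mathcal G(\Theta)$.*

(ii) *$\mathcal G(\Theta)=\sup_\theta\mathbf E\,m_\theta(\sigma^2)$, where $\theta$ runs over the random vectors with finitely many values in $\Theta$.*

*Proof* (i) The risk of $\sqrt a\,\delta(\sigma,Y/\sqrt a)$ at $S$ is $a$ times the risk of $\delta$ at $S/\sqrt a\in\Theta$ under the noise $\sigma Z$.

(ii) This is the classical minimax theorem, and we recall the argument. Bayes risks do not exceed $\mathcal G(\Theta)$. Conversely, let $b$ exceed the supremum. By the minimax theorem for a finite parameter set, any finite subset of $\Theta$ admits an estimator with risk at most $b$ on it.

Let $\mathcal A_S$ be the set of estimators with risk at most $b$ at both $0$ and $S$. It is convex and bounded in $L_2(\mathbf P_0)$, where $\mathbf P_S$ is the distribution of $(\sigma,S+\sigma Z)$. It is closed by Fatou's lemma, since $\mathbf P_S$ and $\mathbf P_0$ are equivalent. So the sets $\mathcal A_S$ are weakly compact and have the finite intersection property. Their intersection is nonempty, whence $\mathcal G(\Theta)\le b$. $\square$

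### 8.2 A property of mutual information

For a bounded random vector $T$ and $V=T+\sqrt vZ$, Guo et al. (2005) proved that

$$I(T;V)=\frac12\int_0^{1/v}m_T(1/t)\,\mathrm dt .$$

Apply this identity conditionally on a random vector $W$, with $Z$ independent of $(T,W)$. The monotonicity of $m_T$ gives

$$\operatorname{mmse}(T\mid W,V)\le2v\,I(T;V\mid W)\le\operatorname{mmse}(T\mid W). \tag{18}$$

The use of a weak auxiliary Gaussian observation to control a posterior distribution is familiar from stochastic localization (see El Alaoui and Montanari 2022).

**Lemma 2** *If $Z$ is independent of $(T,W,L)$, then*

$$\operatorname{mmse}(T\mid W,L)\ge\operatorname{mmse}(T\mid W,V)-2v\,I(V;L\mid W).$$

*Proof* The chain rule gives $I(T;V\mid W)\le I(V;L\mid W)+I(T;V\mid W,L)$. Apply the first inequality of (18) to the left side, and the second, with $(W,L)$ in place of $W$, to the last term. $\square$

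### 8.3 A property of the uniform distribution

The following bound is essentially due to Diaconis and Freedman (1987).

**Lemma 3** *For $n\ge6$ and $1\le k\le n/2$, the density of $(U_1,\ldots,U_k)$ is at most $1+Ck/n$ times that of $\mathcal N(0,I_k)$.*

*Proof* Let $f_m$ be the $\chi^2_m$ density. Since $U$ is distributed as $Z$ given $\|Z\|^2=n$, the ratio of the two densities at $x$ is $f_{n-k}(n-\|x\|^2)/f_n(n)$. By Stirling's formula, both $f_m(m)$ and $\max f_m=f_m(m-2)$ equal $(4\pi m)^{-1/2}(1+O(1/m))$ for $m\ge3$. The ratio is thus at most $(1+C/n)\sqrt{n/(n-k)}\le1+Ck/n$. $\square$
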